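# A short proof of strong convergence for the relaxed gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Vinh and Thuong on the strong convergence of their inertial relaxed gradient projection method in Hilbert space. The hypotheses are unchanged: the mapping is strongly monotone and Lipschitz continuous, and the feasible set is a nonempty level set of a finite, lower semicontinuous convex function whose subdifferential is bounded on bounded sets. The step sizes vanish and are not summable, and the inertial terms are of smaller order than the step sizes. The proof rests on one observation: the term caused by infeasibility matters only on a fixed ball disjoint from the feasible set, and steps taken from that ball have length bounded away from zero. Convergence then follows from a single linear recursion, with no preliminary bound on the iterates, no subsequences and no auxiliary lemmas on real sequences.

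**Mathematics Subject Classification (2010):** 47J20, 47J25, 65K15, 90C25.

**Keywords:** Variational inequality, relaxed projection, subgradient, inertial method, strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subseteq\mathcal H$ a nonempty closed convex set and $A:\mathcal H\to\mathcal H$ a mapping. The associated variational inequality asks for a point $z\in C$ with

$$\langle Az,y-z\rangle\ge 0\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{Sol}(C,A)$ for the set of such points.

When $C$ is a level set of a convex function $c$, projecting onto it may be expensive. Fukushima [4] proposed to project instead onto a half-space obtained by linearizing $c$. For strongly monotone, Lipschitz continuous mappings in Hilbert space, He and Yang [6] proved strong convergence of relaxed methods of this type. Vinh and Thuong [10, Theorem 3.5] proved it for a version with an inertial term, under conditions (C1)–(C3) and (3.1) below.

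The difficulty is that the iterates leave $C$, so the term $\langle Az,x-z\rangle$ in the basic estimate can be negative. Earlier work handles this in two main ways.

The first is to prove that the iterates are bounded and then study their weak cluster points. The proof in [10] does so, using a contraction lemma from [3], two recursive inequalities, Xu's lemma [12], and a division into a monotone and a nonmonotone case based on Maingé's lemma [8]. He and Yang [6] and Saejung and Yotkaew [9] shorten such arguments by moving the case analysis into a lemma on real sequences; a recent lemma of a similar kind is [1, Lemma 3.1]. One must still prove that lemma, bound the iterates, and verify a condition along subsequences.

The second is to offset the negative term by the progress that the projection makes, under an additional regularity hypothesis. Wang and Bertsekas [11] use linear regularity for this purpose; see also [7]. Cegielski and Zalas [3] and Gibali, Reich and Zalas [5] assume that small displacements force a small distance to $C$. In infinite dimensions, the subgradient projections allowed in [10] need not have this property (Example 4.1).

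This suggests a question: *can the negative term be offset directly, without any regularity hypothesis?*

We show that it can. Thanks to strong monotonicity, the term needs to be offset only on a closed ball disjoint from $C$. On that ball $c$ has a positive minimum, which bounds the length of the step from below. The basic projection estimate is standard (compare [7, Lemmas 1 and 2]), and the idea of offsetting comes from the second group of works above. Our contribution is the reduction to this ball, which we have not seen elsewhere. It yields the full theorem of [10] from two textbook facts.

Section 2 recalls these facts. Section 3 states the algorithm and proves the theorem. Section 4 gives an example that explains the role of the ball.

## 2. Preliminaries

For constants $\eta,L>0$, the mapping $A$ is called $\eta$-strongly monotone and $L$-Lipschitz continuous if

$$\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|\qquad\forall x,y\in\mathcal H.$$

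If $c:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, its subdifferential

$$\partial c(x)=\{\xi\in\mathcal H:\ c(y)\ge c(x)+\langle\xi,y-x\rangle\ \ \forall y\in\mathcal H\}$$

is nonempty at every point. We denote by $P_D$ the metric projection onto a nonempty closed convex set $D$. The next two facts can be found in [2, Chapters 3 and 11].

**Lemma 2.1.** *For $x\in\mathcal H$ and $y\in D$, one has $\langle x-P_Dx,\,y-P_Dx\rangle\le0$.*

**Lemma 2.2.** *A lower semicontinuous convex function $c:\mathcal H\to\mathbb R$ attains its minimum on every closed ball.*

Lemma 2.2 holds because closed balls are weakly compact and $c$ is weakly lower semicontinuous. It is our only use of the weak topology.

## 3. The relaxed gradient projection algorithm

From now on $C=\{x\in\mathcal H:c(x)\le0\}$, with $c:\mathcal H\to\mathbb R$ convex and lower semicontinuous. The hypotheses are those of [10]:

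- **(C1)** problem (1.1) has a solution $z$;
- **(C2)** $A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous;
- **(C3)** $\partial c$ maps bounded sets to bounded sets.

The solution is unique. Indeed, if $z'$ is also a solution, adding the two variational inequalities gives $\eta\|z-z'\|^2\le\langle Az-Az',z-z'\rangle\le0$.

### 3.1. The algorithm

**Algorithm 3.1** (Vinh and Thuong [10]).

**Step 0.** Fix $x^0,x^1\in C$, $\theta\in[0,1)$ and positive sequences $\{\beta_k\}$, $\{\epsilon_k\}$ with

$$\beta_k\to0,\qquad\sum_k\beta_k=\infty,\qquad\epsilon_k/\beta_k\to0.\tag{3.1}$$

Start with $k=1$.

**Step 1.** Put $\alpha_k=\min\{\theta,\ \epsilon_k/\|x^k-x^{k-1}\|\}$, or $\alpha_k=\theta$ if $x^k=x^{k-1}$. Let $w^k=x^k+\alpha_k(x^k-x^{k-1})$, pick any $\xi^k\in\partial c(w^k)$, and define

$$C_k=\{x\in\mathcal H:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad x^{k+1}=P_{C_k}(w^k-\beta_kAw^k).$$

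**Step 2.** Stop if $x^{k+1}=w^k$. If not, increase $k$ by one and repeat Step 1.

**Remark 3.1.** The subgradient inequality gives $C\subseteq C_k$. The choice of $\alpha_k$ gives $\|w^k-x^k\|\le\epsilon_k$. Since $x^{k+1}\in C_k$, we also have the usual bound (compare [10, (3.12)])

$$c(w^k)\le\|\xi^k\|\,\|x^{k+1}-w^k\|.\tag{3.2}$$

### 3.2. Convergence analysis

If the algorithm stops at step $k$, then $w^k\in C$ by (3.2), and $\langle Aw^k,y-w^k\rangle\ge0$ for all $y\in C\subseteq C_k$ by Lemma 2.1. Thus $x^{k+1}=w^k=z$. We may therefore assume that the sequence $\{x^k\}$ is infinite.

**Lemma 3.2.** *Suppose that (C1)–(C3) hold, and let $\delta>0$. Then, for all sufficiently large $k$,*

$$\|x^{k+1}-z\|^2\le(1-\eta\beta_k)\|w^k-z\|^2+\delta\beta_k.$$

*Proof.* Write $d_k=\|w^k-z\|$ and $s_k=\|x^{k+1}-w^k\|$. Since $z\in C_k$, Lemma 2.1 gives

$$2\beta_k\langle Aw^k,x^{k+1}-z\rangle\le2\langle w^k-x^{k+1},x^{k+1}-z\rangle=d_k^2-s_k^2-\|x^{k+1}-z\|^2.$$

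By the Cauchy–Schwarz inequality, strong monotonicity and $2ab\le2a^2+\frac12b^2$, it follows that

$$\begin{aligned}\|x^{k+1}-z\|^2&\le d_k^2-2\beta_k\langle Aw^k,w^k-z\rangle+2\beta_k\|Aw^k\|s_k-s_k^2\\&\le(1-2\eta\beta_k)d_k^2-2\beta_k\langle Az,w^k-z\rangle+2\beta_k^2\|Aw^k\|^2-\tfrac12s_k^2.\end{aligned}$$

Since $\|Aw^k\|^2\le2L^2d_k^2+2\|Az\|^2$ and $\beta_k\to0$, we have $4\beta_k\|Aw^k\|^2\le\eta d_k^2+\delta$ for large $k$. For such $k$,

$$\|x^{k+1}-z\|^2\le(1-\eta\beta_k)d_k^2+\delta\beta_k-\tfrac12\big[s_k^2+\beta_kq(w^k)\big],\tag{3.3}$$

where

$$q(x)=\eta\|x-z\|^2+4\langle Az,x-z\rangle+\delta.$$

It remains to show that the bracket in (3.3) is nonnegative for large $k$. This is clear unless $w^k$ lies in the set $B=\{x:q(x)\le0\}$, which we may suppose nonempty. Completing the square shows that $B$ is a closed ball (possibly a single point) and that $q\ge-4\|Az\|^2/\eta$ on $\mathcal H$.

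By (1.1), $q\ge\delta$ on $C$. Hence $B$ is disjoint from $C$, and Lemma 2.2 gives $m:=\min_Bc>0$. By (C3), there is $M>0$ bounding the norms of all subgradients of $c$ at points of $B$. So if $w^k\in B$, then (3.2) gives $s_k\ge m/M$, and

$$s_k^2+\beta_kq(w^k)\ge\frac{m^2}{M^2}-\frac{4\|Az\|^2}{\eta}\,\beta_k.$$

The right-hand side is positive for large $k$, because $\beta_k\to0$. □

**Theorem 3.3** ([10, Theorem 3.5]). *Under (C1)–(C3), every sequence $\{x^k\}$ produced by Algorithm 3.1 converges in norm to the unique solution $z$ of (1.1).*

*Proof.* Fix $\delta>0$ and put $r_k=\|x^k-z\|$. Choose $k_0$ so that, for $k\ge k_0$, the estimate of Lemma 3.2 holds, $\eta\beta_k\le1$, and $\epsilon_k\le\min\{\eta/2,\delta\}\,\beta_k$. For these $k$, Remark 3.1 and $2r_k\le1+r_k^2$ give

$$\|w^k-z\|^2\le(r_k+\epsilon_k)^2\le(1+\epsilon_k)(r_k^2+\epsilon_k)\le\big(1+\tfrac\eta2\beta_k\big)(r_k^2+\delta\beta_k).$$

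Insert this in Lemma 3.2. Since $(1-\eta\beta_k)(1+\frac\eta2\beta_k)\le1-\frac\eta2\beta_k$, we obtain $r_{k+1}^2\le(1-\frac\eta2\beta_k)r_k^2+2\delta\beta_k$, that is,

$$r_{k+1}^2-\frac{4\delta}{\eta}\le\Big(1-\frac\eta2\beta_k\Big)\Big(r_k^2-\frac{4\delta}{\eta}\Big).$$

Iterating from $k_0$ yields

$$r_{k+1}^2\le\frac{4\delta}{\eta}+r_{k_0}^2\prod_{j=k_0}^{k}\Big(1-\frac\eta2\beta_j\Big).$$

The product tends to zero because $\sum_j\beta_j=\infty$. Thus $\limsup_kr_k^2\le4\delta/\eta$. As $\delta>0$ was arbitrary, $x^k\to z$. □

## 4. An example

The proof of Lemma 3.2 uses the fact that the half-space built at a point of $B$ stays at distance at least $m/M$ from that point. No such bound need hold on a general bounded set at positive distance from $C$.

**Example 4.1.** Let $\mathcal H=\ell^2$, with unit vectors $e_1,e_2,\dots$, and let $c(x)=\sup_{j\ge1}|x_j|/j$. This function is convex and $1$-Lipschitz, and $C=\{0\}$. Hence (C1)–(C3) hold for every strongly monotone, Lipschitz continuous $A$.

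For $j\ge2$ put $v^j=e_j+e_1/j$. We have $c(v^j)=1/j=\langle e_1,v^j\rangle$ and $c(x)\ge\langle e_1,x\rangle$ for all $x$, so $e_1\in\partial c(v^j)$. The corresponding half-space is $\{x:x_1\le0\}$. Its distance from $v^j$ is $1/j\to0$, although $\{v^j\}$ is bounded and $\operatorname{dist}(v^j,C)\ge1$.

Thus (C1)–(C3) do not make the subgradient projection boundedly regular in the sense of [5, Definition 2.9]. Lemma 3.2 avoids this obstacle because it needs the lower bound only on a ball, where Lemma 2.2 applies.

## References

[1] Barros, P., Guigues, V., Behling, R., Santos, L.-R., *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[2] Bauschke, H.H., Combettes, P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] Cegielski, A., Zalas, R., *Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators*, Numer. Funct. Anal. Optim., **34**(2013), 255-283.

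[4] Fukushima, M., *A relaxed projection method for variational inequalities*, Math. Program., **35**(1986), 58-70.

[5] Gibali, A., Reich, S., Zalas, R., *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization, **66**(2017), 417-437; arXiv:1702.00812.

[6] He, S., Yang, C., *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013**(2013), Article ID 942315.

[7] Iusem, A.N., Jofré, A., Thompson, P., *Incremental constraint projection methods for monotone stochastic variational inequalities*, Math. Oper. Res., **44**(2019), 236-263; arXiv:1703.00272.

[8] Maingé, P.E., *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[9] Saejung, S., Yotkaew, P., *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

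[10] Vinh, N.T., Thuong, N.T., *A relaxed version of the gradient projection method for variational inequalities with applications*, Stud. Univ. Babeş-Bolyai Math., **67**(2022), no. 1, 73-89.

[11] Wang, M., Bertsekas, D.P., *Incremental constraint projection methods for variational inequalities*, Math. Program., **150**(2015), 321-363.

[12] Xu, H.K., *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc., **66**(2002), 240-256.
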